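# How Many Nonnegative Residue Vectors Does Heat Kernel PageRank Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The TEA and TEA+ algorithms of Yang et al. estimate heat kernel PageRank (HKPR) by push operations and random walks. They use one residue vector per hop, whereas personalized PageRank (PPR) needs only one in total. We determine how far this number can be reduced for nonnegative push rules that split residue evenly among neighbors. Equivalently, we count the states that a simple random walk needs in order to decide when to stop.

Let $t$ be the heat constant, and ask for relative error $\epsilon$ on degree-normalized values above $\delta$. For rules that do not depend on the graph, we find the optimum on undirected graphs up to a constant factor, for all $t\ge1$ and $\epsilon,\delta\le1/2$. When $t\le1/\delta$, counting hops is optimal until $t$ reaches order $\log^2(1/\delta)/\epsilon$. From there on, $\Theta(\log^2(1/\delta)/\epsilon)$ vectors are necessary and sufficient.

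We also consider rules tailored to every node and edge of the graph, with only the initial state depending on the seed. For constant $\epsilon$ and $\ln(1/\delta)\le t\le\delta^{-1/3}$, they save at most a factor $O((\log\log(1/\delta))^4)$ in the worst case.

## 1 Introduction

Heat kernel PageRank [4] scores a node by the probability that a random walk from a seed ends there, when the length of the walk is Poisson with mean $t$. Sorting nodes by score divided by degree is a standard way to find a cluster near the seed. Yang et al. [18] proposed an accuracy criterion suited to this sorting, called $(d,\epsilon,\delta)$-approximation. Their algorithms TEA and TEA+ meet it by pushing probability mass through the graph and finishing with random walks.

A PPR walk stops with the same probability at every step, so all residue at a node can be merged. An HKPR walk stops with a probability that depends on its age, so TEA keeps residues of different ages in different vectors. Yang et al. single this out as a main difference between the two problems [18, Section 6]. The number of vectors also enters TEA+ directly, since its push threshold is the error budget divided by the number of hops.

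**Motivation.** Reproducing the Poisson law exactly requires a hop counter. However, we only need the endpoint of the walk, and only approximately. Residues of similar ages might therefore be merged. A rule that knows the graph might even read the passage of time from the nodes it visits. We know of no earlier bound on what either idea can save.

**Our contributions.** Write $L=\ln(1/\delta)$, and let $R$ be the least integer $j\geq 0$ with $t^j/j!\le\epsilon\delta$. A hop counter can be cut off at $R$, and Stirling's formula gives
$$R=\Theta\Big(t+\frac{\ell}{\ln(e+\ell/t)}\Big),\qquad \ell=\ln\frac1{\epsilon\delta}.$$

First, we determine the optimal number of vectors for *oblivious* rules, whose coefficients do not depend on the graph. TEA's rule is of this kind. For $t\le1/\delta$, the answer is $\Theta(\min\{R,L^2/\epsilon\})$.

Second, we separate the criterion of [18] from the absolute error criterion of HK-Relax [8]. At $\epsilon=1/2$, the former needs $O(\log^2(1/\delta))$ vectors for every $t$. Absolute error $\epsilon\delta$ forces oblivious rules to use $\Omega(\delta^{-2/3})$ vectors for some $t$.

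Third, we prove a lower bound for *graph-aware* rules, which may come from unlimited preprocessing of the graph. The proof shows that a finite-state observer gains at most a logarithmic factor in timekeeping by watching a stationary reversible walk.

**Table 1: Number of nonnegative residue vectors.** Here $\kappa=\min\{t,L^2\}$.

| Rule | Graphs and guarantee | Range | Vectors |
|---|---|---|---|
| Truncated hop counter | any, $(d,\epsilon,\delta)$ | all $t$ | $R+1$ |
| Best oblivious | undirected, $(d,\epsilon,\delta)$ | $t\le1/\delta$ | $\Theta(\min\{R,L^2/\epsilon\})$ |
| Best graph-aware | undirected, $(d,\epsilon,\delta)$ | $t\le\delta^{-1/3}$ | $\Omega(\kappa/\ln^4(2+\kappa))$ |
| Best oblivious | undirected, absolute error $\epsilon_a$ | worst $t$ | $\Theta(\epsilon_a^{-2/3})$ |
| Best oblivious | directed, $(d,\epsilon,\delta)$ | $t\le\delta^{-1/2}$ | $\Omega(t)$ |

These bounds count distinct residue vectors. They are not lower bounds on running time or peak memory, since an implementation may reuse storage. They do not cover signed residues.

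**Paper Organization.** Section 2 defines the model and Section 3 states the results. Section 4 gives the upper bound, and Sections 5 and 6 give the lower bounds. Section 7 discusses related work and Section 8 concludes. The lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Basic Terminology

Unless stated otherwise, $G=(V,E)$ is finite, connected, undirected and unweighted, with at least two nodes. It has degrees $d(v)$, volume $\mathrm{vol}=\sum_vd(v)$ and transition matrix $P$. Put
$$H_\tau=e^{-\tau(I-P)},\qquad k_\tau(x,y)=\frac{H_\tau[x,y]}{d(y)},\qquad \langle f,g\rangle=\sum_xd(x)f(x)g(x).$$
The kernel $k_\tau$ is symmetric, and primes on it denote derivatives in $\tau$. The HKPR vector of a seed $s$ is $\rho_s=H_t[s,\cdot]$. Following [18], a vector $q_s$ is *$(d,\epsilon,\delta)$-approximate* if
$$|q_s[v]-\rho_s[v]|\le\epsilon\max\{\rho_s[v],\ \delta\,d(v)\}\quad\text{for all }v.\tag{1}$$
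Throughout, $t\ge1$ and $\epsilon,\delta\in(0,1/2]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Walkers and Residue Vectors

**Definition 1.** A *$K$-state walker* on $G$ consists of:

- an initial distribution on $\{1,\dots,K\}$ for each seed;
- a stopping probability for each node and state;
- a stochastic $K\times K$ matrix for each ordered edge.

At each step it stops with the probability assigned to its node and state. Otherwise it moves to a uniformly random neighbor and updates its state with the matrix of the edge it used. It must stop almost surely.

The walker is *accurate* on $G$ if, for every seed $s$, its endpoint distribution $q_s$ satisfies (1). It is *oblivious* if the three items do not depend on the graph, seed, node or edge. They may always depend on $t,\epsilon,\delta$.

A walker is the same thing as a push rule with $K$ residue vectors and fixed, nonnegative, mass-preserving coefficients that splits residue evenly among neighbors. Pushing entry $v$ of vector $i$ moves the stopping fraction into the reserve and sends the rest along the edges. Pushing exhaustively produces $q_s$, and finishing with walks estimates $q_s$ without bias.

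PPR has one state, and in TEA the state is the hop count. Only the initial state may depend on the seed. This restriction is essential, because with seed-dependent stopping probabilities one state can produce any endpoint distribution [10].

## 3 Solution Overview

Let $K^*$ be the least number of states of an oblivious walker that is accurate on every graph. Define
$$\Lambda=\ln\Big(1+\frac1{\delta\sqrt t}\Big).$$

**Theorem 1.** For all $t\ge1$ and $\epsilon,\delta\in(0,1/2]$,
$$K^*=\Theta\Big(\min\Big\{R,\ 1+\frac{\Lambda(1+\Lambda)}{\epsilon}\Big\}\Big).$$
In particular, $K^*=\Theta(\min\{R,L^2/\epsilon\})$ when $t\le1/\delta$.

**Corollary 1.** Let $\epsilon_a\le1/4$. The number of states an oblivious walker needs to ensure $|q_s[v]-\rho_s[v]|\le\epsilon_ad(v)$ on all graphs, maximized over $t\ge1$, is $\Theta(\epsilon_a^{-2/3})$.

Indeed, this guarantee follows from (1) with $(\epsilon,\delta)=(\epsilon_a,1/2)$, and it implies (1) with $(2\epsilon_a,1/2)$. For $\delta=1/2$, the second term in Theorem 1 is $\Theta(1+1/(\epsilon_a\sqrt t))$. The first lies between $t$ and $C(t+\ln(1/\epsilon_a))$. The two balance at $t=\epsilon_a^{-2/3}$.

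**Theorem 2.** Let $1\le t\le\delta^{-1/3}$ and $\kappa=\min\{t,L^2\}$. There is a regular graph with at most $1/\delta$ nodes on which every accurate walker, oblivious or not, has at least $c\kappa/\ln^4(2+\kappa)$ states.

For constant $\epsilon$ and $L\le t\le\delta^{-1/3}$, Theorem 1 gives $K^*=\Theta(\kappa)$. In this range Theorem 2 is therefore tight up to its logarithmic factor.

The quantity $L^2/\epsilon$ has a simple explanation. A clock with $K$ states has relative variance about $1/K$ at best. A heat kernel value near $\delta$ can have relative second derivative $L^2$ in logarithmic time, and no more. The resulting relative error is $L^2/K$.

## 4 The Chained Walker

### 4.1 Construction

The hop counter that stops at hop $R$ at the latest has $R+1$ states. Its error is at most $\Pr[\mathrm{Poisson}(t)\ge R]\le t^R/R!\le\epsilon\delta$, so it is accurate.

The *chained walker* runs $K$ PPR walks one after another, each with stopping probability $\alpha=K/(K+t)$. In the terms of Definition 1, it starts in state 1. In state $i$ it stops with probability $\alpha^{K-i+1}$. Otherwise it moves and enters state $j\ge i$ with probability proportional to $\alpha^{j-i}$.

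Its length is Poisson with a random mean $T$, where $T$ is a gamma variable of shape $K$ and mean $t$. Hence
$$q_s[v]/d(v)=\mathbb E\,k_T(s,v).$$
It makes $t$ moves on average, as the exact walk does.

### 4.2 Analysis

A spectral estimate gives absolute error $O(1/K)$, which would require $K$ of order $1/(\epsilon\delta)$. To obtain relative error, we bound the derivatives of a kernel entry by the entry itself.

**Lemma 1.** Let $f,g\ge0$ be nonzero, and let $m(\tau)=\langle f,H_\tau g\rangle$. For $\tau>0$,
$$|\tau m'(\tau)|\le m(\tau)\ln\frac{\|f\|\,\|g\|}{m(\tau)}.$$

**Lemma 2.** For $\tau>0$, every entry $k_\tau=k_\tau(s,v)$ satisfies the following.

1. $|k_\tau-1/\mathrm{vol}|\le\tau^{-1/2}$ and $|k''_\tau|\le3\tau^{-5/2}$.
2. If all entries of $k_r$ are at most $B$ for all $r\ge\tau/4$, then
$$|\tau k'_\tau|\le2k_\tau\ln(B/k_\tau),\qquad|\tau^2k''_\tau|\le16k_\tau\ln^2(eB/k_\tau).$$

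**Lemma 3.** The chained walker is accurate on every graph when $K\ge C(1+\Lambda(1+\Lambda)/\epsilon)$.

Together with the hop counter, this gives the upper bound in Theorem 1.

## 5 Lower Bound for Oblivious Walkers

Fix an oblivious $K$-state walker that is accurate on every graph, and delete its unreachable states. Its number of moves $N$ is independent of the directions it takes. Let $g(z)=\mathbb E z^N$.

### 5.1 The Case of Large $t$

Accuracy does not bound the variance of $N$, since a walker may run for a very long time with small probability. We therefore discount long walks before applying the Aldous–Shepp inequality [1, 16].

**Lemma 4.** Let $N$ be the length of any oblivious $K$-state walker, and let $z\in(0,1]$. The distribution proportional to $z^j\Pr[N=j]$ has mean $\mu$ and variance $V$ satisfying $V+\mu+1\ge\mu^2/K$.

The hard graphs are paths with both ends in a large clique. They force $g(z)\approx e^{-t(1-z)}$ at $z=\cos(\pi/n)$, and three path lengths suffice to bound a discounted variance.

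**Lemma 5.** $K\ge c\min\{t,\Lambda(1+\Lambda)/\epsilon\}$.

### 5.2 The Case of Small $t$

When $R$ is much larger than $t$, the obstacle is the tail of the Poisson law. Odd cycles force the tail of $N$ to decay like $t^j/j!$, up to exponential factors. Few states cannot sustain such decay.

**Lemma 6.** $R\le C\max\{K,t\}$.

### 5.3 Analysis

If $R>Ct$, with $C$ from Lemma 6, then $K\ge R/C$. Otherwise Lemma 5 gives $K\ge c\min\{R,\Lambda(1+\Lambda)/\epsilon\}$. Since also $K\ge1$, Theorem 1 follows.

**Directed graphs.** The upper bound needs undirected edges. Suppose an oblivious walker satisfies (1) on all directed cycles, with $d(v)=1$. Letting the length of the cycle grow shows that $\Pr[N=j]$ is within $\eta_j/2+\delta$ of the Poisson probability $\eta_j$.

Take $z=1-1/t$, with $t\le\delta^{-1/2}$ large. Then $g(z)\ge1/(2e)-\delta t\ge c$, and
$$\mathbb E[z^N(N-t)^2]\le\tfrac32t+C\delta t^3=O(t).$$
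In Lemma 4 we thus have $\mu=t\pm O(\sqrt t)$ and $V=O(t)$, so $K=\Omega(t)$.

## 6 Lower Bound for Graph-Aware Walkers

### 6.1 Construction

**Basic Idea.** A graph-aware walker has two advantages. It can correlate its stopping time with its displacement, and it can use the nodes it visits as a clock. We remove the first with a torus of high dimension, where the state carries little information about the displacement from the seed. We limit the second using reversibility.

**Details.** Theorem 2 is trivial for bounded $\kappa$, so assume that $\kappa$ is large. Set
$$D=\lfloor c_0\min\{\sqrt t,\ L/\ln L\}\rfloor,\qquad b=\lceil2\pi\sqrt D\rceil,\qquad\Delta=\lceil t/D\rceil.$$
Here $c_0$ is small enough that $t\ge2D^2$ and $(eb)^D\le\delta^{-1/3}$. Let $G$ be the Cartesian product of the torus $\mathbb Z_b^D$ and a clique on $\Delta-2D+1$ nodes. It is a $\Delta$-regular Cayley graph of an abelian group, and
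$$\delta\cdot\mathrm{vol}\le\delta b^Dt^2\le e^{-D}.$$

Let $X_\tau$ be the walk that starts at a uniform seed and jumps at rate $t$. Then $X_1$ is an exact HKPR sample. The walker makes its decisions at time 0 and immediately after each jump. Let $T$ be the time at which it stops. Let $M_\tau$ be its state, with $M_\tau=\dagger$ for $\tau\ge T$. We let $X$ continue after $T$.

Let $Y_\tau$ be the torus part of $X_\tau-X_0$. It is independent of $X_\tau$. Its coordinates are independent walks that step in each direction at rate $\omega=t/\Delta\le D$. Put
$$\theta=2\pi/b,\qquad c_j(y)=\cos(\theta y_j),\qquad S(y)=\sum_jc_j(y),\qquad\lambda=2\omega(1-\cos\theta).$$
For large $D$ we have $\lambda\in[1/2,1]$. Each $e^{\lambda\tau}c_j(Y_\tau)$ is a martingale. Accuracy implies that, for every $F\ge0$,
$$\mathbb EF(Y_T)\le2\,\mathbb EF(Y_1)+e^{-D}\max F.\tag{2}$$

### 6.2 Analysis

We may assume $K+2\le D^2$, since otherwise Theorem 2 holds. We begin with two coarse estimates.

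**Lemma 7.** $\Pr[S(Y_T)<D/4]\le3e^{-D/150}$ and $\Pr[T>5]\le(K+3)e^{-D/150}$.

Take $\gamma=\pm a_0/\sqrt{\ln D}$, where $a_0$ is a small absolute constant. For $\tau\in[0,5]$, define
$$\gamma_\tau=\gamma e^{\lambda(\tau-1)},\qquad W_\tau(y)=\prod_{j=1}^D\frac{1+\gamma_\tau c_j(y)}{1+\gamma_0}.$$
Then $W_\tau(Y_\tau)$ is a positive martingale of mean 1. Weighting by it biases the walk toward or away from the seed. The weight can be exponentially small, but a walker with few states cannot concentrate an event on the paths where it is small.

**Lemma 8.** For every closed interval $I\subseteq[0,5]$,
$$\mathbb E[\mathbf 1_{T\in I}W_T(Y_T)]\ge e^{-3}\Pr[T\in I]^4.$$

Combining this with (2) shows that an accurate walker is a precise clock.

**Lemma 9.** $\mathbb E(\min\{T,5\}-1)^2\le C\ln D/D^2$.

The last lemma holds on every graph and does not assume accuracy.

**Lemma 10.** Let a $K$-state walker follow a stationary continuous-time random walk with any constant jump rate. Let $\sigma\in(0,1/2)$, and suppose its stopping time satisfies
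$$\mathbb E(\min\{T,5\}-1)^2\le\sigma^2,\qquad\Pr[T>5]\le\sigma^4.$$
Then $K\ge c/(\sigma^2\ln(1/\sigma))$.

By Lemmas 7 and 9, Lemma 10 applies with $\sigma^2=C\ln D/D^2$. It gives $K\ge cD^2/\ln^2D\ge c\kappa/\ln^4(2+\kappa)$, which proves Theorem 2.

## 7 Related Work

**Methods for HKPR and PPR.** ClusterHKPR [5], HK-Relax [8], TEA and TEA+ [18], and AGP [17] all keep track of hops. Recent work on PPR gives nearly optimal local computation [9] and query lower bounds [2, 6]. These results concern running time or queries, and do not bound the states of a stopping rule.

**Signed methods.** ChebyPush [19] uses a signed Chebyshev recurrence. Orecchia, Sachdeva and Vishnoi [13] approximate the exponential by a signed polynomial in a resolvent, of degree polylogarithmic in the inverse error. Such methods fall outside Definition 1 and can have a better dependence on $\epsilon$.

**Finite-state clocks.** Aldous and Shepp [1] showed that the gamma law is the least variable absorption time of a $K$-state chain in continuous time. Telek [16] gave the discrete version, and [12] studies quantum clocks. Lemma 4 is the known inequality after a change of measure. These bounds count every state of the system, which would be $K|V|$ states in Section 6. Lemma 10 counts only the observer's $K$ states, at the price of a logarithm.

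**Analytic tools.** The chained walker is the classical backward Euler scheme, known in finance as Carr's randomization [3]. Our contribution is its relative-error analysis and the matching lower bound.

We claim no novelty for Lemma 1. One side of it is the continuous-time form of an inequality of Sağlam [14], whose entropy argument on conditioned walks inspired our proof. A two-sided bound of the same shape appears in [20], and Davies [7] gave earlier estimates on time derivatives. The first bound in Lemma 2 is standard [11]. Lemma 8 uses the standard level-one inequality; see [15].

## 8 Conclusions

Among oblivious nonnegative rules, the better of a truncated hop counter and a chain of PPR walks uses the fewest residue vectors, up to a constant factor. For constant $\epsilon$ and $L\le t\le\delta^{-1/3}$, knowledge of the graph saves at most a power of $\log\log(1/\delta)$ in the worst case. We leave open whether graph-aware rules can improve the factor $1/\epsilon$.

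## A Proofs

### A.1 Proof of Lemma 1

By continuity, assume $f,g>0$. Fix $\tau$, and write $m=m(\tau)$ and $m'=m'(\tau)$. For $r\in[0,\tau]$, put $f_r=H_rf$, $g_r=H_{\tau-r}g$ and
$$\Phi(r)=\sum_xd(x)f_r(x)g_r(x)\ln\frac{g_r(x)}{f_r(x)}.$$
For an edge $xy$, write $a=f_r(x)g_r(y)$ and $b=f_r(y)g_r(x)$. Differentiation gives
$$\Phi'(r)=\Sigma-2m',\qquad\Sigma=\sum_{xy\in E}(a-b)\ln(a/b)\ge0.$$
By the AM–GM inequality and $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$,
$$m'=\sum_{xy\in E}\big(a+b-f_r(x)g_r(x)-f_r(y)g_r(y)\big)\le\sum_{xy\in E}(\sqrt a-\sqrt b)^2\le\Sigma/4.$$
Thus $\Phi'\ge2|m'|$. Since $\langle f_r,g_r\rangle=m$, Jensen's inequality gives $\Phi(\tau)\le m\ln(\|g\|^2/m)$ and $-\Phi(0)\le m\ln(\|f\|^2/m)$. Integrating over $r$ proves the lemma. ∎

### A.2 Proof of Lemma 2

*Part 1.* Suppose $\langle f,1\rangle=0$ and, without loss of generality, $\max f=\|f\|_\infty$. Telescope $\max\{f,0\}^2$ along a path from a maximizer to a node where $f\le0$. Cauchy–Schwarz gives
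$$\|f\|_\infty^2\le\sqrt2\,\|f\|\,\langle f,(I-P)f\rangle^{1/2}.$$
For $f=H_rg$ with $\langle g,1\rangle=0$, the spectral theorem bounds the right side by $\|g\|^2/\sqrt{er}$. By duality, $F^r_x=k_r(x,\cdot)-1/\mathrm{vol}$ satisfies $\|F_x^r\|^2\le(er)^{-1/2}$. Both claims now follow from
$$k_\tau-1/\mathrm{vol}=\langle F_s^{\tau/2},F_v^{\tau/2}\rangle,\qquad k''_\tau=\langle F_s^{\tau/4},(I-P)^2H_{\tau/2}F_v^{\tau/4}\rangle,$$
together with $\|(I-P)^2H_{\tau/2}\|\le(4/(e\tau))^2$.

*Part 2.* Apply Lemma 1 at time $\tau/2$ to $f=k_{\tau/4}(s,\cdot)$ and $g=k_{\tau/4}(v,\cdot)$. Their squared norms are diagonal entries of $k_{\tau/2}$, hence at most $B$. This gives the first bound. The same argument gives that bound at time $\tau/2$. Since
$$k''_\tau(s,v)=\sum_xd(x)k'_{\tau/2}(s,x)k'_{\tau/2}(x,v),$$
we obtain
$$|\tau^2k''_\tau|\le16k_\tau\,\mathbb E_x\Big[\ln\frac B{k_{\tau/2}(s,x)}\,\ln\frac B{k_{\tau/2}(x,v)}\Big],$$
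where $x$ has probability $d(x)k_{\tau/2}(s,x)k_{\tau/2}(x,v)/k_\tau$. Each of the two ratios is at least 1 and has expectation $B/k_\tau$. Cauchy–Schwarz and the concavity of $\ln^2(eu)$ on $u\ge1$ finish the proof. ∎

### A.3 Proof of Lemma 3

Fix $s,v$. Put $h=\max\{k_t,\delta\}$ and $\mathcal R=k_T-k_t-(T-t)k'_t$. Since $\mathbb ET=t$, we must show $|\mathbb E\mathcal R|\le\epsilon h$.

By Lemma 2, $|k''_\tau|\le(4\tau^{-1/2})''$. So $|\mathcal R|$ is at most the corresponding Taylor remainder of $4\tau^{-1/2}$. For $K\ge2$, we have $\mathbb ET^{-1}=K/((K-1)t)$, and hence
$$\mathbb E|\mathcal R|\le4(\mathbb ET^{-1/2}-t^{-1/2})\le\frac4{K\sqrt t}.$$
If $\delta\sqrt t>1$, this is at most $C\Lambda\delta/K$, which suffices. Otherwise $\Lambda\ge\ln2$, and the same bound suffices whenever $k_t>t^{-1/2}$.

It remains to treat $h\le t^{-1/2}$. Then $1/\mathrm{vol}\le2t^{-1/2}$. So all entries of $k_r$ are at most $B=5t^{-1/2}$ for $r\ge t/8$. Put $Y=\ln(B/h)\le\Lambda+2$. We may assume $K\ge64(Y+2)^2$.

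For $\tau\ge t/2$, Lemma 2 shows that $y(\tau)=\ln(B/k_\tau)$ satisfies $|\tau y'|\le2y$. Therefore
$$y(\tau)\ge Y\min\{\tau/t,t/\tau\}^2\ge Y-2Y|\tau/t-1|.$$
The function $u\ln^2(e^2B/u)$ increases on $(0,B]$, so Lemma 2 also gives
$$|\tau^2k''_\tau|\le16\max\{k_\tau,h\}(Y+2)^2\le16h(Y+2)^2e^{2Y|\tau/t-1|}.$$

Let $\xi=T/t-1$. It satisfies $\mathbb Ee^{u\xi}\le e^{u^2/K}$ for $|u|\le K/2$. Since $2Y\le\sqrt K/2$,
$$\mathbb E[|\mathcal R|;\,T\ge t/2]\le32h(Y+2)^2\,\mathbb E[\xi^2e^{2Y|\xi|}]\le Ch(Y+2)^2/K.$$
The event $T<t/2$ has probability at most $e^{-K/16}$, and on it $|\mathcal R|\le4T^{-1/2}$. By Cauchy–Schwarz, it contributes at most
$$6t^{-1/2}e^{-K/32}\le2he^{Y-K/32}\le Ch/K.$$
Finally, $(Y+2)^2\le C\Lambda(1+\Lambda)$ because $\Lambda\ge\ln2$. ∎

### A.4 Proof of Lemma 4

Kill the walker with probability $1-z$ at each move, and condition on its stopping before it is killed. The conditioned process is again an absorbing Markov chain with at most $K$ transient states. Its absorption time $N+1$ has mean $m=\mu+1$ and variance $V$.

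Let $u_j$ be the expected remaining absorption time from the state at step $j$. Then $u_j+j$ is a martingale until absorption, so
$$V\ge\mathbb E\sum_{j\le N}(u_{j+1}-u_j+1)^2=\mathbb E\sum_{j\le N}(u_{j+1}-u_j)^2-m.$$
The possible values of $u$ cut $[0,u_0]$ into at most $K$ intervals, and each is crossed by some step. The last sum is thus at least $u_0^2/K$, whose mean is at least $m^2/K$. ∎

### A.5 Proof of Lemma 5

For even $n$, take a path $0,\dots,n$ whose two ends belong to a clique of size $M$. Let the seed be $n/2$. Put $\psi(j)=\sin(\pi j/n)$ on the path and $\psi=0$ on the clique. For $z=\cos(\pi/n)$, we have $\|P\psi-z\psi\|_\infty\le1/M$. Sum (1) against $\psi\ge0$ and let $M\to\infty$. Dominated convergence gives
$$|g(z)-e^{-t(1-z)}|\le\epsilon e^{-t(1-z)}+2\epsilon\delta n.\tag{3}$$

Let $\Xi=\min\{t,\Lambda(1+\Lambda)/\epsilon\}$, which we may assume exceeds a large constant. Put $x=\min\{t,1+\Lambda\}/4$. Let $n$ be the least power of two with $t(1-\cos(\pi/n))\le x$. Let $z_1,z_2,z_3$ correspond to the lengths $n,2n,4n$, and let $z_4=1$.

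Doubling $n$ divides $1-\cos(\pi/n)$ by a factor in $[2,4]$. Hence the four points lie in $[3/4,1]$, consecutive ones differ by at least $x/(64t)$, and $n\le C\sqrt t$. By (3) and $g(1)=1$, the relative error at each point is at most
$$\beta=\epsilon(1+C\delta\sqrt t\,e^x)=\epsilon\Big(1+\frac{Ce^x}{e^\Lambda-1}\Big)\le\frac{C\epsilon(1+\Lambda)}\Lambda.$$
Moreover, $\beta\le3/4$ once $\Lambda$ exceeds some constant $\Lambda_0$.

We claim that $\beta/x^2\le C/\Xi$. If $x=(1+\Lambda)/4$, this follows from the display. If $x=t/4$, then $\Lambda\ge\Xi-1>\Lambda_0$, so $\beta/x^2\le12/t^2$. The claim also gives $\beta\le3/4$ when $\Lambda\le\Lambda_0$, since $x$ is then bounded. In all cases, therefore, $\beta\le3/4$ and $\beta/x\le C/\sqrt\Xi$.

It follows that $F(z)=\ln g(z)+t(1-z)$ has absolute value at most $2\beta$ at the four points. By the mean value theorem for divided differences, there are $\zeta'\in(z_1,z_2)$ and $\zeta\in(z_2,1)$ with
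$$|F'(\zeta')|\le C\beta t/x\le t/2,\qquad|F''(\zeta)|\le C\beta t^2/x^2\le Ct^2/\Xi.$$
The discounted mean $z(t+F'(z))$ is nondecreasing in $z$. So at $z=\zeta$ we have $\mu\ge3t/8$ and $V=\mu+\zeta^2F''(\zeta)$. Lemma 4 now gives
$$\frac1K\le\frac{2\mu+1+|F''(\zeta)|}{\mu^2}\le\frac C\Xi.\qquad∎$$

### A.6 Proof of Lemma 6

Let $k=\max\{K,\lceil t\rceil\}$ and $M=Ak$, where $A$ is a large integer constant. Suppose for contradiction that $R>M+2k$. Write $p_j=\Pr[N\ge j]=\mathbf aQ^j\mathbf 1$. Here $\mathbf a$ is the initial distribution, and $Q[i,i']$ is the probability of making a move and going from state $i$ to state $i'$.

*Tail estimates.* On a cycle with $2j+1$ nodes, let $U$ be the two adjacent nodes at distance $j$ from the seed. From any node, some sequence of exactly $j$ moves ends in $U$. Hence
$$2^{-j}p_j\le q_s(U)\le p_j,\qquad2^{1-j}e^{-t}t^j/j!\le\rho_s(U)\le t^j/j!.$$
For $j\le M+2k$ we have $\epsilon\delta<t^j/j!$, so (1) gives $p_j\le6(2t)^j/j!$. Using $\epsilon\delta<t^M/M!$ and $t\le k$, it also gives
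$$p_{2k}\ge\big((4e)^{-k}-4\cdot2^{-(A-2)k}\big)\frac{t^{2k}}{(2k)!}\ge\Big(\frac t{10k}\Big)^{2k}.$$
Put $B=\frac M{4et}Q$ and $w_j=\mathbf aB^j\mathbf 1$. The estimates become
$$w_j\le6(A/2)^k\ \ (j<k),\qquad w_{2k}\ge(A/110)^{2k},\qquad w_j\le6\cdot2^{-j}\ \ (M\le j\le M+2k).$$

*Removing states.* Let $\phi=\sum_{j<M}B^j\mathbf 1$. Call state $i$ *heavy* if $(B^M\mathbf 1)_i>\phi_i$. Let $B_0$ and $\mathbf a_0$ be the restrictions to the other states. On those states, $B\phi=\phi-\mathbf 1+B^M\mathbf 1\le2\phi$. Since $\phi>0$, the spectral radius of $B_0$ is at most 2.

The state sequences that are heavy at step $j\le2k$ contribute to $w_{2k}$ at most
$$\sum_{i\text{ heavy}}(\mathbf aB^j)_i\,\phi_i\le w_{M+j}.$$
These contributions sum to at most 1. Thus $x_j=\mathbf a_0B_0^j\mathbf 1$ satisfies $0\le x_j\le w_j$ and $x_{2k}\ge(A/110)^{2k}-1$.

*The recurrence.* The series $\sum_jx_j(u/2)^j$ is a polynomial of degree less than $k$ divided by $\det(I-uB_0/2)$. All eigenvalues of $B_0/2$ lie in the unit disk. So the coefficients of the determinant have absolute sum at most $2^k$, and those of its reciprocal are dominated by those of $(1-u)^{-k}$. Therefore
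$$4^{-k}x_{2k}\le2^k\binom{3k}k\max_{j<k}x_j,$$
which gives $x_{2k}\le6(32A)^k$. For large $A$, this contradicts the lower bound on $x_{2k}$. ∎

### A.7 Proof of Lemma 7

The sum $S(Y_1)$ has $D$ independent terms in $[-1,1]$ and mean at least $D/e$. Hoeffding's inequality and (2) give the first claim.

Given $X_5=x$ and $M_5=i\ne\dagger$, the endpoint $v$ is independent of $X_0$. Now fix $x$ and $v$, and condition only on $X_5=x$. Then $S$, evaluated at the torus part of $v-X_0$, has independent terms and mean at most $De^{-5/2}$. It reaches $D/4$ with probability at most $e^{-D/150}$. Summing over the $K$ values of $i$ gives
$$\Pr[T>5,\ S(Y_T)\ge D/4]\le Ke^{-D/150}.$$
Adding the first claim proves the second. ∎

### A.8 Proof of Lemma 8

Let $p=\Pr[T\in I]$, and assume $p>0$. Split $\dagger$ into two states that record whether $T\in I$. The resulting process $(X,M)$ is Markov, with rates that are piecewise constant in time. Put
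$$\varphi_\tau=\Pr[T\in I\mid X_\tau,M_\tau],\qquad y(\tau)=\mathbb E[\varphi_\tau^2W_\tau(Y_\tau)].$$
Then $y(0)\ge p^2$. By optional stopping, $y(5)=\mathbb E[\mathbf 1_{T\in I}W_T(Y_T)]$.

Fix $\tau$, and let $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ refer to the measure weighted by $W_\tau(Y_\tau)$. For each of the $\Delta$ jump directions $u$, let $\xi_u$ be the change in $\varphi$ that such a jump would cause. Let $r_u$ be the relative change in $W_\tau(Y_\tau)$. Both $\varphi_\tau$ and $W_\tau(Y_\tau)$ are martingales, so at all but finitely many times
$$y'=\omega\sum_u\tilde{\mathbb E}\big[2\varphi\xi_ur_u+\xi_u^2(1+r_u)\big].$$

For clique directions, $r_u=0$. For the two directions of coordinate $j$,
$$r_u=\gamma_\tau\frac{(\cos\theta-1)\cos(\theta Y_{\tau,j})\mp\sin\theta\sin(\theta Y_{\tau,j})}{1+\gamma_\tau\cos(\theta Y_{\tau,j})}.$$
So $|r_u|\le a:=C|\gamma|/\sqrt D\le1/2$. Given $(X_\tau,M_\tau)$, the variable $\xi_u$ depends only on fresh coins. With $\bar r_u=\tilde{\mathbb E}[r_u\mid X_\tau,M_\tau]$, completing the square gives
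$$y'\ge-2\omega\,\tilde{\mathbb E}\Big[\varphi^2\sum_u\bar r_u^2\Big].\tag{4}$$

Under $\tilde{\mathbb P}$ and given $X_\tau=x$, the coordinates of $Y_\tau$ are independent and symmetric. The sine term therefore has mean zero, and each $r_u$ has mean $O(|\gamma|/D)$.

Consider the $D$ positive directions. By Hoeffding's lemma, any centered combination $Z$ of their $r_u$, with a unit coefficient vector, satisfies $\tilde{\mathbb E}[e^{\beta Z}\mid x]\le e^{\beta^2a^2/2}$ for all $\beta$. By Jensen's inequality, the mean of $Z$ on an event of conditional probability $\nu$ is at most $a\sqrt{2\ln(1/\nu)}$. The same holds for the negative directions. Taking $\nu=\tilde{\mathbb P}[M_\tau=i\mid X_\tau=x]$, we obtain
$$\omega\sum_u\bar r_u^2\le C\gamma^2\ln(e/\nu).$$

Since $\tilde{\mathbb E}[\varphi^2/\nu]\le K+2$, Jensen's inequality in (4) gives
$$y'\ge-C\gamma^2\,y\ln\frac{e(K+2)}y.$$
Hence $\ln(e(K+2)/y)$ grows on $[0,5]$ by a factor of at most $e^{5C\gamma^2}$. For small $a_0$, this is at most $1+1/\ln D$. Using $K+2\le D^2$, we conclude that $\ln(1/y(5))\le2\ln(1/p^2)+3$. ∎

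### A.9 Proof of Lemma 9

Take either $I=[0,1-x]$ with $\gamma>0$, or $I=[1+x,5]$ with $\gamma<0$, where $x>0$. In both cases, $T\in I$ implies $\gamma_1-\gamma_T\ge|\gamma|x/4$.

For large $D$, all $|\gamma_\tau|$ are at most $1/16$. If $S(y)\ge D/4$ and $|\beta|\le1/16$, then
$$\frac{d}{d\beta}\sum_j\ln(1+\beta c_j(y))\ge S(y)-2|\beta|D\ge D/8.$$
So when $T\in I$ and $S(Y_T)\ge D/4$, we have $W_T(Y_T)\le e^{-|\gamma|xD/32}W_1(Y_T)$.

We always have $W_\tau\le e^{C|\gamma|D}$. In particular, (2) gives $\mathbb EW_1(Y_T)\le3$. By Lemmas 7 and 8,
$$e^{-3}\Pr[T\in I]^4\le3e^{-|\gamma|xD/32}+3e^{C|\gamma|D-D/150}.$$
Including the event $T>5$, we get
$$\Pr[|\min\{T,5\}-1|\ge x]\le Ce^{-c|\gamma|xD}+Ce^{-cD}.$$
Integrating against $2x\,dx$ over $[0,4]$ proves the lemma. ∎

### A.10 Proof of Lemma 10

At a given node, the walker's expected remaining time takes at most $K+1$ values. We show that these values must fill a set of constant measure when each is thickened by about $\sigma^2\ln(1/\sigma)$.

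*The remaining time decreases steadily.* Let $\pi$ be the stationary distribution and $\mathcal F_\tau$ the history. Put $U_\tau=\mathbb E[\min\{T-\tau,5\}\mid\mathcal F_\tau]$ if $T>\tau$, and $U_\tau=0$ otherwise. This is a fixed function of $(X_\tau,M_\tau)$.

The martingale $Z_\tau=\mathbb E[\min\{T,5\}\mid\mathcal F_\tau]$ has variance at most $\sigma^2$. For $\tau\le1/2$ and $T>\tau$,
$$0\le\tau+U_\tau-Z_\tau\le\Pr[T>5\mid\mathcal F_\tau].$$
Also $\Pr[T\le1/2]\le4\sigma^2$.

Let $r$ be an independent uniform time in $[0,1/4]$. For $0<w\le1/4$, orthogonality of martingale increments gives $\mathbb E(Z_{r+w}-Z_r)^2\le4w\sigma^2$. Hence, for $\sigma^2\le\eta\le1$,
$$\mathbb E\min\Big\{1,\frac{|U_{r+w}+w-U_r|}\eta\Big\}\le\frac{2\sigma\sqrt w}\eta+6\sigma^2.\tag{5}$$

Let $\xi$ be an independent uniform variable in $[0,1]$. Define three distributions:

- $\mu_\eta$ is the law of $(X_r,\ U_r+\eta\xi)$;
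- $\mu_\eta^{+w}$ is the law of $(X_r,\ U_r+w+\eta\xi)$;
- $\nu_w$ is the law of $(X_{r+w},\ U_r+\eta\xi)$.

Replacing $r$ by $r+w$ changes a law by at most $4w$ in total variation. So (5) gives
$$\mathrm{TV}(\mu_\eta^{+w},\nu_w)\le4w+2\sigma\sqrt w/\eta+6\sigma^2.\tag{6}$$

*Reversibility.* With respect to $\pi\times\text{Lebesgue}$, the law $\mu_\eta$ has a density $f_y(x)\le1/\eta$, supported on $y\in[0,6]$. For a measurable set $A$ with sections $A_y$,
$$\nu_w(A)=\int_0^6m_y(w)\,dy,\qquad m_y(w)=\mathbb E[f_y(X_0)\mathbf 1_{A_y}(X_w)].$$
Lemma 1 is unchanged by rescaling time or the inner product. It gives
$$|wm_y'|\le m_y\ln\frac1{\eta m_y}\le m_y\ln(1/\eta)+1/e.$$
Put $J=\ln(1/\eta)+3$. Integrating in $y$ and then in $w$ yields $\mathrm{TV}(\nu_w,\nu_{w+\eta})\le\eta J/w$.

Now apply (6) at $w$ and at $w+\eta$, and use $\mu_{2\eta}=\frac12(\mu_\eta+\mu_\eta^{+\eta})$. For $\eta\le w\le1/8$, this gives
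$$\mathrm{TV}(\mu_\eta,\mu_{2\eta})\le C\big(w+\sigma\sqrt w/\eta+\sigma^2+\eta J/w\big).$$
Choose
$$\beta=\max\{(\sigma^2J/\eta)^{1/3},\ (\eta J)^{1/2}\},\qquad w=\eta J/\beta.$$
If $\beta\le1/8$, this $w$ is admissible and each of the four terms is at most $\beta$.

*Summing over scales.* Let $\eta_0=C_1\sigma^2\ln(1/\sigma)$, with $C_1$ a large constant. Let $\eta_*$ be a small constant. If $\eta_0>\eta_*$, the lemma is trivial.

Otherwise, double $\eta$ from $\eta_0$ until it reaches a value $\eta_1>\eta_*$. The values of $\beta$ at the scales below $\eta_1$ sum to at most
$$C\big(C_1^{-1/3}+\sqrt{\eta_*\ln(1/\eta_*)}\big).$$
For suitable $C_1$ and $\eta_*$, every such $\beta$ is at most $1/8$, and $\mathrm{TV}(\mu_{\eta_0},\mu_{\eta_1})\le1/2$.

The law $\mu_{\eta_0}$ is supported on a set of $\pi\times\text{Lebesgue}$ measure at most $(K+1)\eta_0$. The density of $\mu_{\eta_1}$ is at most $1/\eta_*$. Therefore $(K+1)\eta_0/\eta_*\ge1/2$, which proves the lemma. ∎
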